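\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ran}{\mathbb{R}_{\mathrm{an},\exp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\proofpart}[1]{\smallskip\noindent\textit{\underline{Part #1}:}}

\title{Regular closed-form likelihood approximations lose sparsity\\ in the Poisson log-normal model under generic designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

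\begin{abstract}
Variables in the Poisson log-normal (PLN) model are commonly selected by penalizing an approximation of its intractable likelihood, as in the variational procedure of \citet{kioye2024}. We ask whether a better formula for this approximation could make the selection consistent. We consider every rule that approximates the likelihood integral from its integrand alone, respects constant factors, and gives a result that is regular (smooth, analytic in a strip, of polynomial growth) and in closed form (definable in $\Ran$). This class contains the mean-field and full Gaussian variational bounds, Laplace's method, and adaptive Gauss--Hermite quadrature of any fixed order. We work in fixed dimension, with bounded designs, a compact parameter box and any penalty of order $o(n)$. When the offsets are species-specific, we prove that for every rule in the class, every true parameter and a generic design, each estimated regression coefficient stays away from zero and from its true value. The full model is therefore selected. Under additional conditions on the rule and on the true coefficients, every irrelevant covariate is also selected for generic designs with a common offset or no offset. For an arbitrary bounded design, the estimator of the full parameter is inconsistent for almost every value of the intercepts. The obstruction is that an unbiased score would have a divergent expansion at low abundance, which no closed-form function has. The results give no lower bound on the size of the bias.
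\end{abstract}

\section{Introduction}
\label{sect-introduction}

Ecologists and microbiologists often count many species at each of many sites, and want to know which environmental variables affect which species. The Poisson log-normal model \citep[PLN,][]{aitchison1989,chiquet2021} is a standard tool for this question, because its Gaussian latent layer accounts for both overdispersion and dependence. The price is a likelihood given by an intractable integral. In practice, the integral is often replaced by a variational bound or a Laplace approximation, and a penalty is added to obtain sparse estimates.

\citet{kioye2024} select the regression coefficients in this way. They combine the variational bound with the Smooth Information Criterion \citep[SIC,][]{oneill2023}, and they ask what guarantees correct selection as this penalty approaches the $L_0$-norm. A guarantee for any penalty of BIC size requires the approximate likelihood to preserve the zeros of the coefficient matrix in the large-sample limit. Whether it does is not obvious. An inexact variational family can give a consistent and even efficient estimator \citep[Section~3.1]{westling2019}. In the PLN model itself, ignoring the latent layer altogether gives consistent slopes \citep{gourieroux1984}. So even if one approximation fails, one might hope to repair it with a richer variational family, a correction term or a few more quadrature nodes.

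In this paper, we show that no repair of this kind is possible within a large class. The class consists of the rules that use only the integrand, respect constant factors, and return a regular function in closed form. Closed form is meant broadly: exponentials, logarithms, implicit equations and optimization over finitely many variables are all allowed. Throughout, the dimensions are fixed, the designs are bounded, the parameter space is a compact box and the penalty is $o(n)$.

Our main result, Theorem~\ref{thm-main}, concerns the model with species-specific offsets, as formulated by \citet{kioye2024}. For every rule in the class and \emph{every} true parameter, a generic design leads to the selection of \emph{all} the coefficients, and none of them is estimated consistently. This holds whether the covariance matrix is known, estimated or misspecified. Theorem~\ref{thm-common} treats generic designs with a common offset or no offset. It shows that every irrelevant covariate is selected, for a subclass containing the four standard methods, under a non-resonance condition on the true coefficients and, without offset, a sign condition. Theorem~\ref{thm-every} needs no genericity of the design: the estimator of the full parameter is inconsistent for almost every value of the intercepts.

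The proofs show that a rule preserving zeros would need an exactly unbiased score, possibly at a wrong covariance matrix. Unbiasedness determines the expansion of the score at low abundance, and this expansion always diverges. Closed-form functions cannot have divergent power series expansions, a fact that \citet{dmm1997} proved and applied to the Gamma function.

Section~\ref{sect-PLN} presents the model, the class of approximations and earlier work. Section~\ref{sect-bias} shows that the approximate score is always biased. Section~\ref{sect-selection} draws the consequences for variable selection, and Section~\ref{sect-discussion} discusses their scope. All proofs are in Appendix~\ref{sect-proofs}.

\section{The PLN model and its approximate likelihoods}
\label{sect-PLN}

\subsection{Model formulation}

A vector $Y\in\N^p$ has distribution $\mathrm{PLN}(\mu,\Sigma)$ if $Z\sim N_p(\mu,\Sigma)$ and, given $Z$, the $Y_j$ are independent Poisson variables with means $e^{Z_j}$. All covariance matrices are positive definite.

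A site is described by $\xi=(x,o)\in\D=\R^d\times\mathcal O$, where $x$ contains the covariates and $o$ the offsets. The space $\mathcal O$ is $\R^p$ (species-specific offsets), $\R\mathbf 1$ (common offset) or $\{0\}$ (no offset). The true and fitted linear predictors are
\[
\mu^*(\xi)=o+b_0^*+B^{*\top}x,\qquad \mu(\xi)=o+b_0+B^\top x .
\]
Here $b_0\in\R^p$ contains the intercepts and $B$ is the $d\times p$ coefficient matrix, whose $k$-th row we write as a vector $B_k\in\R^p$. We observe $n$ independent pairs with
\[
\xi_i\sim P,\qquad Y_i\mid\xi_i\sim\mathrm{PLN}(\mu^*(\xi_i),\Sigma^*).
\]
The \emph{design} $P$ has bounded support, and $p,d\ge1$ are fixed. We write $\E_\mu$ for expectation under $\mathrm{PLN}(\mu,\Sigma^*)$.

The fitted covariance is $\Sigma=\Sigma(\tau)$, for an arbitrary $C^\infty$ map from a Euclidean space to the positive definite matrices. This covers full, diagonal and fixed covariances, and $\Sigma^*$ need not be in its range. The parameter $\theta=(b_0,B,\tau)$ ranges over a product $\Theta$ of compact intervals. We assume that neither $0$ nor $B^*_{kj}$ is an endpoint of the interval of $B_{kj}$.

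\subsection{Parameter estimation}

Let $\varphi(\cdot\,;\mu,\Sigma)$ be the Gaussian density. Completing the square shows that the joint density of $(Y,Z)$ is
\[
\frac{e^{y^\top\mu+y^\top\Sigma y/2}}{y!}\,f_{\mu+\Sigma y,\Sigma}(z),
\qquad
f_{\eta,\Sigma}(z)=\varphi(z;\eta,\Sigma)\exp\Big(-\sum_{j}e^{z_j}\Big).
\]
Consider any rule $\mathcal A$ that assigns to an integrand $f$ an approximation of $\log\int f$ and satisfies $\mathcal A(cf)=\log c+\mathcal A(f)$ for $c>0$. With $F(\eta,\Sigma)=\mathcal A(f_{\eta,\Sigma})$, the resulting approximate log-likelihood is
\begin{equation}
\label{eq-ell}
\ell(y;\mu,\Sigma)=y^\top\mu+\tfrac12y^\top\Sigma y-\log y!+F(\mu+\Sigma y,\Sigma).
\end{equation}
We study all criteria of the form \eqref{eq-ell} that satisfy conditions (R) and (C) below. No accuracy, concavity or lower bound property is assumed. The symbol $\nabla F$ denotes the gradient in $\eta$, and $\eta_+$ is the coordinatewise positive part.

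\medskip\noindent{\bf Regularity.}
\begin{itemize}
\item[(R)] $F$ is $C^\infty$. For each partial derivative $\partial F$ of order zero or more, and each compact set of covariance matrices, there are $r,C,K>0$ such that, for $\Sigma$ in this set, $\partial F(\cdot,\Sigma)$ extends holomorphically to $|\mathrm{Im}\,\eta|<r$ and is bounded there by $C(1+|(\mathrm{Re}\,\eta)_+|)^K$.
\end{itemize}

\noindent{\bf Closed form.}
A function is \emph{definable} in $\Ran$ if its graph is described by a finite formula built from real constants, $+$, $\times$, $<$, $\exp$, analytic functions restricted to compact boxes, logical connectives and quantifiers over real variables. Definability is preserved by composition, by differentiation, by taking a limit or a supremum over some of the variables, and by solving equations that have a unique solution.
\begin{itemize}
\item[(C)] For each $\Sigma$, the function $F(\cdot,\Sigma)$ is definable on some orthant $(-\infty,c)^p$.
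\end{itemize}
For example, (C) holds for every finite-dimensional variational family whose bound is given by such a formula. One of our theorems uses a stronger condition, which implies (C).
\begin{itemize}
\item[(C$^+$)] For each $\Sigma$, on some orthant $(-\infty,c)^p$, the function $F(\cdot,\Sigma)$ is a convergent power series in $e^{\eta_1},\dots,e^{\eta_p}$ whose $p$ linear coefficients are non-zero.
\end{itemize}

\begin{prop}
\label{prop-examples}
The following approximations have the form \eqref{eq-ell} and satisfy {\rm(R)} and {\rm(C$^+$)}:
\begin{itemize}
\item[(i)] the evidence lower bound (ELBO), maximized over Gaussian distributions with diagonal covariance;
\item[(ii)] the ELBO, maximized over all Gaussian distributions;
\item[(iii)] Laplace's approximation;
\item[(iv)] the product Gauss--Hermite rule with any fixed number of nodes, centered at the mode and scaled by the lower Cholesky factor of the inverse Hessian of $-\log f$.
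\end{itemize}
\end{prop}

\subsection{Sparse inference with an approximate likelihood}
\label{sect-sparse}

\noindent{\bf Penalized criteria.}
To infer networks, \citet{choi2017} add an $L_1$ penalty to Laplace's approximation, and \citet{chiquet2019} add one to the mean-field ELBO. To select covariates, \citet{kioye2024} maximize
\begin{equation}
\label{eq-SIC}
J_n(\theta)-\frac{\log n}{2}\sum_{k,j}\frac{B_{kj}^2}{B_{kj}^2+\varepsilon^2},
\qquad J_n(\theta)=\sum_{i=1}^n\ell(Y_i;\mu(\xi_i),\Sigma),
\end{equation}
where $\ell$ is the mean-field ELBO. Their $\varepsilon$-telescoping algorithm runs through $T$ decreasing values of $\varepsilon$ with warm starts, and then sets the very small coefficients to zero.

To treat such procedures together, we call $\widehat\theta_n\in\Theta$ a \emph{near-maximizer} if
\[
J_n(\widehat\theta_n)\ge\max_\Theta J_n-o(n)\qquad\text{almost surely.}
\]
Any maximizer of $J_n$ minus a penalty that is $o(n)$ uniformly on $\Theta$ is a near-maximizer. This includes AIC, BIC, SIC with any sequence $\varepsilon_n$, and the LASSO with $\lambda_n=o(n)$. The last iterate of $\varepsilon$-telescoping on $\Theta$ is also a near-maximizer if the algorithm starts from a maximizer of $J_n$, no stage decreases its own objective, and $T\log n=o(n)$. Indeed, each stage then lowers $J_n$ by at most $dp\log(n)/2$.

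\medskip\noindent{\bf Guarantees when the approximation improves.}
\citet{hall2011} prove consistency of Gaussian variational estimators in a Poisson mixed model whose clusters grow. \citet{ogden2017} gives conditions on the score error under which an approximate likelihood yields valid inference, and \citet{stringer2022} bound the error of adaptive quadrature in terms of the cluster size. These results do not apply here, since the information in each site stays bounded.

\medskip\noindent{\bf Results for a fixed approximation.}
\citet{westling2019} show that variational estimators are M-estimators whose limit may differ from the true parameter. They propose an empirical test of consistency for models where this limit cannot be computed. \citet{batardiere2024} use M-estimation to obtain sandwich variances in the PLN model, and the lack of a consistency guarantee motivates the Monte Carlo methods of \citet{stoehr2024}. The bias of particular methods is classical: \citet{breslow1995} expand it for Laplace-type methods when the variance component is small. To our knowledge, no earlier result excludes all regular closed-form rules at once, or determines the support that they select.

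\section{Bias of closed-form approximations}
\label{sect-bias}

\subsection{Formulation and interpretation}

Define the expected criterion at one site, its average over the design, and the bias of the score:
\begin{gather*}
L_\xi(\theta)=\E_{\mu^*(\xi)}\,\ell(Y;\mu(\xi),\Sigma(\tau)),
\qquad \mathcal L_P(\theta)=\int L_\xi(\theta)\,P(d\xi),\\
u(\mu^*,\mu,\Sigma)=\E_{\mu^*}\big[Y+\nabla F(\mu+\Sigma Y,\Sigma)\big].
\end{gather*}

\begin{lemma}[{\bf Limit criterion}]
\label{lem-limit}
Assume {\rm(R)}. Then $L_\xi(\theta)$ is $C^\infty$ in $\theta$, and it can be differentiated under the expectation. It is continuous in $(\xi,\theta)$ and real analytic in $\xi$, and so are all its derivatives in $\theta$. The function $u$ is real analytic in $(\mu^*,\mu)$. Almost surely, every limit point of a near-maximizer maximizes $\mathcal L_P$ on $\Theta$.
\end{lemma}

In particular,
\begin{equation}
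\label{eq-grad}
\frac{\partial L_\xi}{\partial b_{0j}}=u_j(\mu^*(\xi),\mu(\xi),\Sigma),
\qquad
\frac{\partial L_\xi}{\partial B_{kj}}=x_k\,u_j(\mu^*(\xi),\mu(\xi),\Sigma).
\end{equation}
A non-zero bias $u_j$ thus acts like a term omitted from the regression, which an irrelevant covariate can pick up. It is not enough to show that $u\ne0$ at the true parameter, because the fit might cancel the bias by using wrong intercepts and a wrong covariance. We have to exclude this for all their values.

\subsection{A divergent expansion}

Put $t(\mu)=\max_je^{\mu_j}$. We call a function $g$ on $\R^p$ \emph{flat} if $g(\mu)=O(t(\mu)^M)$ as $t(\mu)\to0$, for every $M$. For $\alpha\in\N^p$, let $|\alpha|=\sum_j\alpha_j$ and let $\Delta^\alpha$ be the iterated forward difference.

\begin{lemma}[{\bf Low-abundance expansion}]
\label{lem-newton}
Let $f:\N^p\to\R$ satisfy $|f(y)|\le C_0(1+|y|)^K$. For every $M\ge1$ and $t(\mu)\le1$,
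\[
\E_\mu f(Y)=\sum_{|\alpha|<M}\frac{e^{\alpha^\top\mu+\alpha^\top\Sigma^*\alpha/2}}{\alpha!}\,\Delta^\alpha f(0)+O\big(C_0\,t(\mu)^M\big),
\]
where the implied constant depends only on $M$, $K$ and $\Sigma^*$.
\end{lemma}

To see where this leads, take one species and put $Q=e^{\Sigma}$ and $q=e^{\Sigma^*}$. If $-F'(\eta)=\sum_{n\ge1}c_ne^{n\eta}$ and the score is unbiased, then $c_1=q^{1/2}$ and
\begin{equation}
\label{eq-rec}
\sum_{n=1}^Nc_n\,\frac{(Q^n-1)^{N-n}\,q^{(N-n)^2/2}}{(N-n)!}=0\qquad\text{for all }N\ge2 .
\end{equation}
The divergence of the log-normal moment series is well known \citep{holgate1989}. The next lemma shows that no choice of a positive fitted variance can cancel it.

\begin{lemma}[{\bf Divergence}]
\label{lem-div}
Let $Q>1$ and $q>1$. If a real sequence satisfies \eqref{eq-rec} and $c_1\ne0$, then $\sum_nc_nt^n$ has radius of convergence zero.
\end{lemma}

We combine this lemma with two published facts.
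\begin{itemize}
\item[(D1)] A definable function on $(-\infty,c)$ is monotone and has constant sign, possibly zero, near $-\infty$. This follows from the o-minimality of $\Ran$ \citep{dmm1994} and the monotonicity theorem \citep[Chapter~3]{dries1998}.
\item[(D2)] If $g$ is definable on $(0,c)$ and $g(t)=\sum_{n<M}c_nt^n+O(t^M)$ as $t\to0$ for every $M$, then $\sum_nc_nt^n$ has a positive radius of convergence \citep[Section~5]{dmm1997}.
\end{itemize}

\begin{prop}[{\bf The score is never unbiased}]
\label{prop-rigid}
Assume {\rm(R)} and {\rm(C)}. Let $\Sigma$ be any positive definite matrix, let $\delta,w\in\R^p$, and let $\pi$ be a probability measure on $\R^p$ with bounded support. If
\[
\mu\longmapsto\int w^\top u(\mu+s,\ \mu+s+\delta,\ \Sigma)\,\pi(ds)
\]
is flat, then $w=0$.
\end{prop}

Analyticity carries this statement about rare species to every level of abundance. A first consequence holds for every design and each of the three offset spaces.

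\begin{theorem}[{\bf Inconsistency for every design}]
\label{thm-every}
Assume {\rm(R)} and {\rm(C)}, and fix a bounded design $P$, a matrix $B^*$ and a covariance $\Sigma^*$. There is a closed Lebesgue-null set $\mathcal N\subset\R^p$ with the following property. If $b_0^*\notin\mathcal N$ and $b_0^*$ is interior to the range of $b_0$, then every near-maximizer satisfies
\[
\liminf_{n\to\infty}\big|(\widehat b_0,\widehat B,\widehat\Sigma)-(b_0^*,B^*,\Sigma^*)\big|>0\qquad\text{almost surely.}
\]
\end{theorem}

\section{Sparse covariate estimation}
\label{sect-selection}

An inconsistent estimator could still have the right zeros. We now show that, for generic designs, it does not.

\medskip\noindent{\bf Generic designs.}
Fix any compact set $\mathcal K\subset\D$ with non-empty interior in $\D$. We call a set of designs on $\mathcal K$ \emph{generic} if it is open for weak convergence and has the following property. Take any design $P_0$ on $\mathcal K$, any $\kappa>0$ and any sequence $(\xi^a)_{a\ge1}$ in $\mathcal K$ whose closure contains a ball of $\D$. Draw independent weights $\omega_a$, uniform on $[0,\kappa2^{-a}]$. Then the perturbed design
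\begin{equation}
\label{eq-perturb}
P_\omega\ \propto\ P_0+\sum_{a\ge1}\omega_a\,\delta_{\xi^a}
\end{equation}
belongs to the set almost surely.

Generic sets are dense in total variation and stable under finite intersection. The perturbation may have arbitrarily small mass and may lie in an arbitrarily small ball. In particular, $\mathcal K$ need not contain any site with low expected counts.

\begin{lemma}[{\bf Generic designs avoid a submodel}]
\label{lem-generic}
Assume {\rm(R)}. Let $\Theta_0$ be the subset of $\Theta$ where some entries of $B$ are fixed, at values that are not endpoints of their intervals. Suppose that at each $\theta\in\Theta_0$ there is a fixed entry $B_{kj}$ such that the function $\xi\mapsto\partial L_\xi/\partial B_{kj}$ on $\D$ is not a linear combination of the derivatives in the coordinates that are not fixed. Then, for a generic set of designs, no maximizer of $\mathcal L_P$ on $\Theta$ lies in $\Theta_0$.
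\end{lemma}

This lemma does not require the maximizer to be unique, interior or non-degenerate. With species-specific offsets, its hypothesis always holds.

\begin{lemma}[{\bf Independence of the slope derivatives}]
\label{lem-indep}
Assume {\rm(R)}, {\rm(C)} and $\mathcal O=\R^p$, and fix any $\theta$. If a linear combination of the first partial derivatives of $L_\xi$ at $\theta$ vanishes for all $\xi\in\D$, then the coefficient of every $\partial/\partial B_{kj}$ is zero.
\end{lemma}

\begin{theorem}[{\bf Every coefficient is selected}]
\label{thm-main}
Assume {\rm(R)}, {\rm(C)} and $\mathcal O=\R^p$. For every true parameter $(b_0^*,B^*,\Sigma^*)$, there is a generic set of designs on $\mathcal K$ with the following property. For each $P$ in this set there is $c>0$ such that every near-maximizer satisfies, almost surely for all large $n$,
\[
|\widehat B_{kj}|\ge c\qquad\text{and}\qquad|\widehat B_{kj}-B^*_{kj}|\ge c\qquad\text{for all }k\le d,\ j\le p .
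\]
\end{theorem}

\noindent{\bf Common offset or no offset.}
With a smaller offset space, the predictors may range over a proper affine subspace of $\R^p$, so that the species cannot be made rare separately. We separate them by their rates of decay instead, using a non-resonance condition.
\begin{itemize}
\item[(N)] There is no non-zero $\gamma\in\mathbb Z^p$ for which $\gamma^\top\mu^*(\xi)$ is constant on $\D$.
\end{itemize}
Without offset, (N) says that $B^*\gamma\ne0$ for all non-zero $\gamma\in\mathbb Z^p$. With a common offset, this is required only when $\sum_j\gamma_j=0$. Thus (N) holds for almost every $B^*$ with a given support, provided that no column is zero in the first case, and at most one column is zero in the second. It allows $p$ to be much larger than $d$.

\begin{theorem}[{\bf Every irrelevant covariate is selected}]
\label{thm-common}
Assume {\rm(R)}, {\rm(C$^+$)}, {\rm(N)} and one of the following:
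\begin{itemize}
\item[(a)] $\mathcal O=\R\mathbf 1$;
\item[(b)] $\mathcal O=\{0\}$, and the $p$ coefficients of some covariate all have one and the same strict sign, in $B^*$ and throughout $\Theta$.
\end{itemize}
Then, for each $P$ in a generic set of designs on $\mathcal K$, there is $c>0$ such that every near-maximizer satisfies, almost surely for all large $n$,
\[
|\widehat B_k|\ge c\qquad\text{for every }k\text{ with }B_k^*=0 .
\]
\end{theorem}

\begin{corollary}
\label{cor-SIC}
Let $\ell$ be one of the four approximations of Proposition~\ref{prop-examples}, and let $\mathcal O=\R^p$. Maximize \eqref{eq-SIC} over $\Theta$ with any sequence $\varepsilon_n>0$, and set to zero the coefficients below a threshold that tends to zero. For every true parameter and a generic design, the full model is selected almost surely for all large $n$. Moreover, any confidence interval that contains $\widehat B_{kj}$ and whose length tends to zero in probability has coverage tending to zero.
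\end{corollary}

The corollary also applies to $\varepsilon$-telescoping, under the conditions of Section~\ref{sect-sparse}.

\section{Discussion}
\label{sect-discussion}

In fixed dimension and under the conditions above, neither sending $\varepsilon$ to zero nor changing to another regular closed-form rule yields consistent selection for generic designs. A spurious coefficient increases the approximate log-likelihood by an amount of order $n$, which a penalty of order $o(n)$ cannot balance.

The results are qualitative. The constant $c$ depends on the rule, the design and the parameter, and we give no lower bound for it. It may be very small for large counts or high-order quadrature, so the theorems are compatible with good performance at moderate sample sizes. Special designs can also protect some zeros. If an irrelevant covariate is independent of the other covariates and of the offsets, then \eqref{eq-grad} shows that its derivatives vanish at every stationary point of $\mathcal L_P$ in the submodel without it. The simulations of \citet{kioye2024} use independent covariates. Under our assumptions, an arbitrarily small perturbation of the design removes such protection.

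The theorems also indicate where consistent procedures can be found. One may let the numerical effort grow with $n$, use a composite likelihood \citep{stoehr2024}, or leave the form \eqref{eq-ell}. Poisson pseudo-likelihood is the degenerate case $\Sigma=0$ of \eqref{eq-ell}. It corresponds to $Q=1$ in \eqref{eq-rec}, where the series stops after one term, and this agrees with its consistency for the slopes. By Lemma~\ref{lem-div}, every positive fitted variance destroys this property.

We have not treated expectation propagation or importance-weighted bounds, whose definitions involve integrals, nor variational families whose optimized bound is not smooth. It also remains open whether penalized approximate likelihoods select every edge of the latent network. Our argument would give this from an analogue of Lemma~\ref{lem-indep} for the derivatives in the precision matrix.

\appendix

\section{Proofs and mathematical details}
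\label{sect-proofs}

\subsection*{Proof of Proposition~\ref{prop-examples}}

Each of the four rules satisfies $\mathcal A(cf)=\log c+\mathcal A(f)$, which gives \eqref{eq-ell}. Write $\Omega=\Sigma^{-1}$, and $A=\diag(a)$ for a vector $a$.

\proofpart{1} a common formula. The ELBO of $f_{\eta,\Sigma}$ at $N_p(m,S)$ is
\[
-\sum_je^{m_j+S_{jj}/2}-\tfrac12(m-\eta)^\top\Omega(m-\eta)-\tfrac12\operatorname{tr}(\Omega S)+\tfrac12\log\det(\Omega S)+\tfrac p2 .
\]
It is strictly concave in $(m,S)$ and has compact superlevel sets. With $a_j=e^{m_j+S_{jj}/2}$, its stationarity equations are $m=\eta-\Sigma a$, together with $S^{-1}=\diag(\Omega_{jj}+a_j)$ in case (i) and $S^{-1}=\Omega+A$ in case (ii). In these cases, let $s(a)$ be the diagonal of $S$ and let $\Lambda(a)=-\log\det(\Omega S)$. In case (iii), let $\log a$ be the mode of the strictly log-concave function $f_{\eta,\Sigma}$, and put $s=0$ and $\Lambda(a)=\log\det(I+\Sigma A)$. In all three cases, $a$ is the unique positive solution of
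\begin{equation}
\label{eq-a}
\log a+\Sigma a-\tfrac12s(a)=\eta,
\end{equation}
and substitution gives
\begin{equation}
\label{eq-F}
F=-\mathbf 1^\top a-\tfrac12a^\top\Sigma a+\tfrac12a^\top s(a)-\tfrac12\Lambda(a).
\end{equation}
In case (iv), let $\zeta_i$ and $\pi_i>0$ be the nodes and weights of the rule for $N_p(0,I)$. Let $R$ be the lower Cholesky factor of $(\Omega+A)^{-1}$ and $\psi(z)=e^z-1-z-z^2/2$. Then $F$ is the Laplace value plus
\begin{equation}
\label{eq-GH}
\log\sum_i\pi_i\exp\Big\{-\sum_ja_j\,\psi\big((R\zeta_i)_j\big)\Big\}.
\end{equation}

\proofpart{2} condition (C$^+$). With $t_j=e^{\eta_j}$, Equation~\eqref{eq-a} reads $a_j=t_j\exp\{-(\Sigma a)_j+s_j(a)/2\}$. By the analytic implicit function theorem, it has a solution that is analytic near $t=0$ and vanishes there. This solution is positive for positive $t$, so it is the one of Part~1. Expressions \eqref{eq-F} and \eqref{eq-GH} are analytic at $a=0$. The coefficient of $t_j$ in $F$ is $-e^{s_j(0)/2}$ in cases (i) and (ii), and $-(1+\Sigma_{jj}/2)$ in case (iii). Case (iv) adds $-\sum_i\pi_i\psi((R\zeta_i)_j)$, evaluated at $a=0$. This term is non-positive, because the rule is symmetric and $\psi(z)+\psi(-z)\ge0$.

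\proofpart{3} condition (R). All constants below are uniform in $\eta\in\R^p$ and in $\Sigma$ in a compact set. Take the inner product of \eqref{eq-a} with $a$, and use $a_j\log a_j\ge-1$ and $a^\top s\le p$. This gives $a^\top\Sigma a\le|a||\eta_+|+2p$, hence
\[
|a|\le C(1+|\eta_+|).
\]
For complex $(\eta',\Sigma')$ near $(\eta,\Sigma)$, we look for a solution $a'_j=a_je^{\chi_j}$. Equation~\eqref{eq-a} becomes
\[
\mathcal E:=\chi+\Sigma A(e^\chi-\mathbf 1)+(\Sigma'-\Sigma)a'-\tfrac12\{s(a';\Sigma')-s(a;\Sigma)\}-(\eta'-\eta)=0 .
\]
Its Jacobian in $\chi$ at the base point is $J=I+\widetilde\Sigma A$, where $\widetilde\Sigma=\Sigma+H/2$. Here $H$ is the entrywise square of $S$ in cases (i) and (ii), and $H=0$ otherwise. The matrix $H$ is positive semidefinite and bounded. The matrix $HA$ is bounded, since $S_{jl}^2a_l\le S_{jj}S_{ll}a_l\le S_{jj}$. It follows that both
\[
J^{-1}=(\widetilde\Sigma^{-1}+A)^{-1}\widetilde\Sigma^{-1}
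\qquad\text{and}\qquad
J^{-1}\Sigma A=I-J^{-1}(I+HA/2)
\]
are bounded.

Next let $D=(I+A)^{1/2}$. The matrices $D^{-1}(\Omega+A)D^{-1}$ lie in a compact set of positive definite matrices. Replacing $(\Omega,a)$ by $(\Sigma'^{-1},a')$, with $D$ unchanged, moves them by $O(|\chi|+|\Sigma'-\Sigma|)$. Inverse, log-determinant and Cholesky factor are holomorphic and bounded on a complex neighborhood of any such compact set. Hence $s$ and $DR$ are holomorphic and bounded on a polydisc of fixed radius in the variables
\[
\big(\chi,\ \eta'-\eta,\ (1+|\eta_+|)(\Sigma'-\Sigma)\big),
\]
and $\Lambda$ is holomorphic and $O(1+|a|)$ there. In case (i), apply this to the diagonal entries.

Thus $J^{-1}\mathcal E$ is holomorphic and uniformly bounded on this polydisc. It vanishes at the origin, where its Jacobian in $\chi$ is $I$. By Cauchy's estimates, $\chi\mapsto\chi-J^{-1}\mathcal E$ is a contraction of a small fixed ball whenever
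\[
|\eta'-\eta|<r,\qquad|\Sigma'-\Sigma|<r/(1+|\eta_+|),
\]
for some fixed $r>0$. Its fixed point is holomorphic in $(\eta',\Sigma')$, and it is real for real data. So \eqref{eq-F} extends holomorphically to this region, with a bound $C(1+|\eta_+|)^2$.

In \eqref{eq-GH}, we have $|(R\zeta_i)_j|\le C(1+a_j)^{-1/2}$ and $\psi(z)=O(z^3)$, so the exponents are holomorphic and bounded. They are real at the base point. After reducing $r$, their imaginary parts are smaller than $\pi/4$ in absolute value, and \eqref{eq-GH} is holomorphic and bounded.

Cauchy's estimates now bound each derivative of $F$ at $(\eta',\Sigma)$, for $|\eta'-\eta|<r/2$, by a constant times a power of $1+|\eta_+|$. The extensions from different real points $\eta$ agree on their overlaps, since they agree at real points. This proves (R). \qed

\subsection*{Proof of Lemma~\ref{lem-limit}}

By (R), $\ell$ and each of its derivatives in $\theta$ are bounded by a polynomial in $y$, locally uniformly in $(\xi,\theta)$. The moments of $\mathrm{PLN}(\mu^*,\Sigma^*)$ are finite and locally bounded in $\mu^*$. The series over $y$ that define $L_\xi$ and its derivatives therefore converge locally uniformly. This gives smoothness and continuity.

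For $\beta\in\R^p$, we have
\[
|\varphi(z;\mu^*+\mathrm i\beta,\Sigma^*)|=e^{\beta^\top\Sigma^{*-1}\beta/2}\,\varphi(z;\mu^*,\Sigma^*).
\]
So the PLN probabilities are entire in $\mu^*$, and their moduli are at most the same factor times their values at the real point. Together with (R), this shows that for fixed $\Sigma$ the series converge locally uniformly on a complex neighborhood of the real pairs $(\mu^*,\mu)$. This gives analyticity.

Finally, $\Theta$ is compact and $\ell$ is continuous in $\theta$ with an integrable envelope. The uniform law of large numbers gives $\sup_\Theta|J_n/n-\mathcal L_P|\to0$ almost surely, and the last claim follows. \qed

\subsection*{Proof of Lemma~\ref{lem-newton}}

We may take $K$ to be an integer. The Newton polynomial $\sum_{|\alpha|<M}\binom y\alpha\Delta^\alpha f(0)$ equals $f(y)$ when $|y|<M$. When $|y|\ge M$, it differs from $f(y)$ by at most
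\[
CC_0(1+|y|)^{M+K}\le C'C_0\Big\{\binom{|y|}{M}+\binom{|y|}{M+K}\Big\}.
\]
Conditioning on $Z$ gives
\[
\E_\mu\binom Y\alpha=\frac{e^{\alpha^\top\mu+\alpha^\top\Sigma^*\alpha/2}}{\alpha!},
\qquad
\E_\mu\binom{|Y|}{i}=\frac{\E(\sum_je^{Z_j})^i}{i!}=O(t(\mu)^i).
\]
Taking expectations proves the lemma. \qed

\subsection*{Proof of Lemma~\ref{lem-div}}

Put $\beta_n=c_nq^{-n^2/2}$ and $\rho_n=(Q^n-1)q^{-n}>0$. Multiplying \eqref{eq-rec} by $N!\,q^{-N^2/2}$ gives
\begin{equation}
\label{eq-rec2}
\sum_{n=1}^N\beta_n\frac{N!}{(N-n)!}\,\rho_n^{N-n}=0\qquad(N\ge2).
\end{equation}

\proofpart{1} the case $Q\ge q$. The sequence $\rho_n=(Q/q)^n(1-Q^{-n})$ is increasing. For every polynomial $g$,
\begin{equation}
\label{eq-AG}
\sum_{n\ge1}\beta_n\,g^{(n-1)}(\rho_n)=\beta_1\,g(0).
\end{equation}
Indeed, this is trivial for $g=1$, and it is \eqref{eq-rec2} for $g(z)=Nz^{N-1}$. We apply it to the classical Gon\v{c}arov polynomial \citep[see][]{kung2003}
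\[
G_m(z)=\int_{\rho_1}^z\int_{\rho_2}^{s_1}\cdots\int_{\rho_m}^{s_{m-1}}ds_m\cdots ds_1 .
\]
It satisfies $G_m^{(n-1)}(\rho_n)=0$ for $n\le m$, and $G_m^{(m)}=1$. So \eqref{eq-AG} gives $\beta_{m+1}=\beta_1G_m(0)$. Since the $\rho_n$ increase,
\[
(-1)^mG_m(0)=\operatorname{vol}\{0\le s_1\le\dots\le s_m:\ s_i\le\rho_i\text{ for all }i\}\ge\frac{\rho_1^m}{m!}.
\]
Hence $|c_{m+1}|\ge|\beta_1|\,q^{(m+1)^2/2}\rho_1^m/m!$, and the radius of convergence is zero.

\proofpart{2} the case $Q<q$. Now $\rho_n<1$ and $\rho_n\to0$. Suppose that $|c_n|\le C^n$. Then $\sum_n|\beta_n|z^n\le\exp\{O(\log^2z)\}$ as $z\to+\infty$. Multiply \eqref{eq-rec2} by $z^N/N!$, sum over $N\ge2$, and add the term $\beta_1z$ corresponding to $N=1$. The double series converges absolutely, and we obtain
\[
\sum_{n\ge1}\beta_nz^ne^{\rho_nz}=\beta_1z\qquad(z>0).
\]
Let $\bar\rho=\max\{\rho_n:\beta_n\ne0\}>0$. Since $\rho_n\to0$, finitely many indices attain this maximum. All other indices with $\beta_n\ne0$ satisfy $\rho_n\le\bar\rho-\epsilon$ for some $\epsilon>0$. The left-hand side is therefore $e^{\bar\rho z}\{\Pi(z)+o(1)\}$ as $z\to+\infty$, where $\Pi$ is a non-zero polynomial. It cannot equal $\beta_1z$. \qed

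\subsection*{Proof of Proposition~\ref{prop-rigid}}

Fix $j$, and put $v=\Sigma_{jj}$, $Q=e^v$ and $q=e^{\Sigma^*_{jj}}$. Let $h(\eta)=-w^\top\nabla F(\eta+\delta,\Sigma)$. The hypothesis says that
\[
\int\E_{\mu+s}\big[h(\mu+s+\Sigma Y)-w^\top Y\big]\,\pi(ds)
\]
is flat. We show that $w_j=0$.

\proofpart{1} reduction to one species. Fix $M\ge2$. By (R), the function $f_s(y)=h(\mu+s+\Sigma y)$ has a polynomial bound that is uniform for $t(\mu)\le1$ and $s$ in the support of $\pi$. Lemma~\ref{lem-newton} gives
\begin{equation}
\label{eq-trunc}
\int\Big\{\sum_{|\alpha|<M}\frac{e^{\alpha^\top(\mu+s)+\alpha^\top\Sigma^*\alpha/2}}{\alpha!}\,\Delta^\alpha f_s(0)
-\sum_lw_le^{\mu_l+s_l+\Sigma^*_{ll}/2}\Big\}\pi(ds)=O(t(\mu)^M).
\end{equation}
Only finitely many $y$ occur here. So, for small $t(\mu)$, the function $h$ is evaluated only in an orthant where it is bounded and definable.

By (D1), we may send the arguments $\eta_l$ of $h$, for $l\ne j$, to $-\infty$ one after another. The iterated limit $h_0(\eta_j)$ is bounded and definable on a half-line, and it does not depend on $M$. Take the same limits in \eqref{eq-trunc}, using dominated convergence. The terms with $\alpha_l>0$ for some $l\ne j$ vanish. With $m=\mu_j\to-\infty$, we get
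\begin{equation}
\label{eq-uni}
\int\big\{T_Mh_0(m+s_j)-w_jq^{1/2}e^{m+s_j}\big\}\pi(ds)=O(e^{Mm}),
\end{equation}
where
\[
T_Mg(m)=\sum_{k<M}\frac{q^{k^2/2}e^{km}}{k!}\,\Delta_v^kg(m),\qquad\Delta_vg(m)=g(m+v)-g(m).
\]

\proofpart{2} the expansion of $h_0$. Put $c_1=w_jq^{1/2}$ and define $c_2,c_3,\dots$ recursively by \eqref{eq-rec}. Since $\Delta_v^ke^{nm}=(Q^n-1)^ke^{nm}$, the operator $T_M$ maps $\sum_{1\le n<M}c_ne^{nm}$ to $c_1e^m+O(e^{Mm})$. By \eqref{eq-uni}, the bounded definable function $g(m)=h_0(m)-\sum_{1\le n<M}c_ne^{nm}$ therefore satisfies
\[
\int T_Mg(m+s_j)\,\pi(ds)=O(e^{Mm}).
\]
Suppose that $g(m)=O(e^{im})$ for some integer $0\le i<M$, as is true for $i=0$. Then $T_Mg-g=O(e^{(i+1)m})$, so
\[
\int g(m+s_j)\,\pi(ds)=O(e^{(i+1)m}).
\]
By (D1), $g$ has constant sign and $|g|$ is monotone near $-\infty$. The absolute value of the last integral is thus at least $|g(m+s_0)|$, where $s_0$ is a fixed endpoint of an interval containing all the values of $s_j$. Hence $g(m)=O(e^{(i+1)m})$. By induction, $g(m)=O(e^{Mm})$.

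As $M$ is arbitrary, the definable function $t\mapsto h_0(\log t)$ has the asymptotic expansion $\sum_nc_nt^n$. This series converges by (D2). Lemma~\ref{lem-div} forces $c_1=0$, that is, $w_j=0$. \qed

\subsection*{Proof of Theorem~\ref{thm-every}}

Let $\pi$ be the distribution of $o+B^{*\top}x$ under $P$, and put
\[
\Psi(b)=\int u_1(b+s,b+s,\Sigma^*)\,\pi(ds).
\]
This function is real analytic on $\R^p$ by Lemma~\ref{lem-limit}. It is not identically zero, by Proposition~\ref{prop-rigid}. Its zero set $\mathcal N$ is therefore closed and Lebesgue-null.

Let $\theta\in\Theta$ satisfy $(b_0,B,\Sigma(\tau))=(b_0^*,B^*,\Sigma^*)$. By \eqref{eq-grad}, the derivative of $\mathcal L_P$ in $b_{01}$ at $\theta$ is $\Psi(b_0^*)\ne0$. As $b_0^*$ is interior, $\theta$ is not a maximizer. Lemma~\ref{lem-limit} and the compactness of $\Theta$ give the result. \qed

\subsection*{Proof of Lemma~\ref{lem-generic}}

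We may assume that $\Theta_0$ is non-empty. Since $L$ is continuous on the compact set $\mathcal K\times\Theta$, weak convergence of designs implies uniform convergence of $\mathcal L_P$. So the condition $\max_\Theta\mathcal L_P>\max_{\Theta_0}\mathcal L_P$ is open. It remains to show that it holds almost surely under \eqref{eq-perturb}. Dropping the normalization, put
\[
\mathcal L(\theta,\omega)=\mathcal L_{P_0}(\theta)+\sum_a\omega_aL_{\xi^a}(\theta),\qquad V(\omega)=\max_{\theta\in\Theta}\mathcal L(\theta,\omega).
\]
The Hessian of $\mathcal L$ in $\theta$ is bounded, uniformly in $\theta\in\Theta$ and $\omega$.

\proofpart{1} a countable cover of $\Theta_0$. Let $\theta\in\Theta_0$, let $\Phi$ be the face of the box $\Theta$ whose relative interior contains $\theta$, and let $\Phi_0=\Phi\cap\Theta_0$. The fixed entries are not at endpoints, so they vary within $\Phi$.

By continuity and analyticity, a linear relation among derivatives of $L_\xi$ that holds at all the $\xi^a$ holds on all of $\D$. Consider the sequences $(\partial L_{\xi^a}(\theta))_{a\ge1}$, where $\partial$ is a directional derivative. By hypothesis, the directions along $\Phi$ give a space of strictly larger dimension than the directions along $\Phi_0$. Choose a finite set $I$ of indices such that restriction to $I$ is an isomorphism from the larger space onto $\R^I$. Put $G=(L_{\xi^a})_{a\in I}$. At $\theta$, the differential $DG$ along $\Phi$ is onto, while the differential along $\Phi_0$ is not.

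Hence $\Theta_0$ is covered by countably many compact sets $E=E(\Phi,I,i)$, with $i\ge1$ an integer. The set $E$ consists of the points of $\Phi_0$ that are at distance at least $1/i$ from the relative boundary of $\Phi$, are critical for $G|_{\Phi_0}$, and satisfy $|DG^\top h|\ge|h|/i$ for all $h\in\R^I$. The critical values of a $C^\infty$ map form a null set \citep{sard1942}, so $G(E)$ is Lebesgue-null in $\R^I$.

\proofpart{2} each $E$ is avoided almost surely. The set of $\omega$ for which $E$ contains a maximizer is closed in the product topology, hence measurable. Fix the weights outside $I$. Let $\omega$ and $\omega'$ have these weights and have maximizers $\theta\in E$ and $\theta'\in E$. Put $h=\omega'_I-\omega_I$.

Along $\Phi$, the gradient of $\mathcal L(\cdot,\omega)$ vanishes at $\theta$. So the gradient of $\mathcal L(\cdot,\omega')$ at $\theta$ is $DG(\theta)^\top h$, which is uniformly bounded and has norm at least $|h|/i$. A gradient step from $\theta$ with a small fixed step size stays in $\Phi$ and gains at least $c|h|^2$, where $c>0$ does not depend on $\omega$ or $\omega'$. Doing the same from $\theta'$, we obtain
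\[
V(\omega')\ge V(\omega)+h^\top G(\theta)+c|h|^2,\qquad
V(\omega)\ge V(\omega')-h^\top G(\theta')+c|h|^2 .
\]
Adding these inequalities gives $2c|h|\le|G(\theta')-G(\theta)|$. The weights $\omega_I$ in question are therefore the image of a subset of $G(E)$ under a Lipschitz map into $\R^I$, so they form a null set. Fubini's theorem and a countable union complete the proof. \qed

\subsection*{Proof of Lemma~\ref{lem-indep}}

The relation can be written
\[
\E_{\mu^*(\xi)}\Big[\Big(w_0+\sum_kx_kw_k\Big)^{\!\top}\nabla_\mu\ell(Y;\mu(\xi),\Sigma)+\partial_C\ell(Y;\mu(\xi),\Sigma)\Big]=0\qquad(\xi\in\D).
\]
Here $w_0,\dots,w_d\in\R^p$, and $\partial_C$ is the derivative in $\Sigma$ along a symmetric matrix $C$. Fix $k\ge1$. We must show that $w_k=0$.

Put $\delta=b_0-b_0^*$ and $e=B_k^*-B_k$. Given $\mu\in\R^p$ and $r\in\R$, take the site with $x_k=r$, all other covariates zero, and $o=\mu-b_0^*-rB_k$. Its fitted predictor is $\mu+\delta$ and its true predictor is $\mu+re$. The relation becomes
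\[
\E_{\mu+re}\big[rf_1(Y)+f_0(Y)\big]=0,\qquad
f_1=w_k^\top\nabla_\mu\ell,\quad f_0=w_0^\top\nabla_\mu\ell+\partial_C\ell,
\]
where the derivatives are evaluated at $(y;\mu+\delta,\Sigma)$. The functions $f_0$ and $f_1$ do not depend on $r$. We have
\[
\nabla_\mu\ell=y+\nabla F,\qquad\partial_C\ell=\tfrac12y^\top Cy+(Cy)^\top\nabla F+\partial_CF,
\]
so (R) bounds $f_0$ and $f_1$ by a polynomial in $y$, uniformly for $t(\mu)\le1$. For each fixed $r$ and $M$, Lemma~\ref{lem-newton} gives
\begin{equation}
\label{eq-split}
\sum_{|\alpha|<M}\exp(r\,\alpha^\top e)\,\{rU_\alpha(\mu)+V_\alpha(\mu)\}=O(t(\mu)^M),
\end{equation}
where $U_\alpha$ and $V_\alpha$ are the terms of the expansions of $\E_\mu f_1$ and $\E_\mu f_0$.

As $\lambda$ runs through the distinct values of $\alpha^\top e$ with $|\alpha|<M$, the functions $\exp(\lambda r)$ and $r\exp(\lambda r)$ of $r$ are linearly independent. So some finite linear combination of point evaluations takes the value $0$ on each $\exp(\lambda r)$ and the value $1$ on each $r\exp(\lambda r)$. Applying it to \eqref{eq-split} gives $\sum_{|\alpha|<M}U_\alpha(\mu)=O(t(\mu)^M)$.

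Hence $\E_\mu f_1=w_k^\top u(\mu,\mu+\delta,\Sigma)$ is flat. Proposition~\ref{prop-rigid}, with $\pi$ the point mass at zero, gives $w_k=0$. \qed

\subsection*{Proof of Theorem~\ref{thm-main}}

By Lemma~\ref{lem-indep}, Lemma~\ref{lem-generic} applies to each of the sets $\{B_{kj}=0\}$ and $\{B_{kj}=B_{kj}^*\}$. Intersect the resulting finitely many generic sets. For $P$ in the intersection, the continuous function
\[
\theta\longmapsto\min_{k,j}\min\big(|B_{kj}|,\ |B_{kj}-B^*_{kj}|\big)
\]
is positive on the compact set of maximizers of $\mathcal L_P$. Let $c$ be half its minimum on that set, and apply Lemma~\ref{lem-limit}. \qed

\subsection*{Proof of Theorem~\ref{thm-common}}

Fix $k$ with $B_k^*=0$, and let $\theta\in\Theta_0=\{B_k=0\}$. Neither predictor depends on $x_k$. So the derivatives of $L_\xi$ in the coordinates outside row $k$ do not depend on $x_k$, and neither does $u(\mu^*(\xi),\mu(\xi),\Sigma)$. By \eqref{eq-grad}, the hypothesis of Lemma~\ref{lem-generic} holds at $\theta$ unless
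\begin{equation}
\label{eq-zero}
u(\mu^*(\xi),\mu(\xi),\Sigma)=0\qquad\text{for all }\xi\in\D .
\end{equation}
We show that \eqref{eq-zero} is impossible. The theorem then follows from Lemmas~\ref{lem-generic} and~\ref{lem-limit}, as in the previous proof.

Let $\dot\mu^*$ and $\dot\mu$ be the linear parts of the two predictors. Let $\mathcal C$ be the open cone of directions $\zeta\in\D$ for which all coordinates of $\dot\mu^*(\zeta)$ and $\dot\mu(\zeta)$ are negative. In case (a) it contains $(0,-\mathbf 1)$. In case (b) it contains one of the two directions along the distinguished covariate.

\proofpart{1} \eqref{eq-zero} forces $B=B^*$. By (C$^+$), we have $-\partial_jF(\eta,\Sigma)=e^{\eta_j}\{\lambda_j+O(t(\eta))\}$ with $\lambda_j\ne0$. Take $\xi=r\zeta$ with $\zeta\in\mathcal C$ and $r\to+\infty$. Apply Lemma~\ref{lem-newton} to $y\mapsto-\partial_jF(\mu(\xi)+\Sigma y,\Sigma)$, with $M$ so large that the remainder is $o(e^{\mu_j^*(\xi)})$. The $j$-th coordinate of \eqref{eq-zero} becomes
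\[
e^{\mu_j^*(\xi)+\Sigma^*_{jj}/2}\{1+o(1)\}=e^{\mu_j(\xi)}\{\lambda_j+o(1)\}.
\]
So $\dot\mu_j=\dot\mu_j^*$ on the open set $\mathcal C$, for every $j$. Hence $B=B^*$, and $\mu(\xi)=\mu^*(\xi)+\delta$ with $\delta=b_0-b_0^*$.

\proofpart{2} the bias is then flat on all of $\R^p$. Put $U(\mu)=u_1(\mu,\mu+\delta,\Sigma)$. By Lemma~\ref{lem-newton} and (C$^+$), there are coefficients $U_\gamma$ such that
\[
U(\mu)=\sum_{|\gamma|<M}U_\gamma\,e^{\gamma^\top\mu}+O(t(\mu)^M)\qquad\text{for every }M .
\]
By (N), the linear forms $\gamma^\top\dot\mu^*$, for $\gamma\in\N^p$, are pairwise distinct on $\D$. Choose $\zeta\in\mathcal C$ outside the countably many hyperplanes on which two of them agree. The numbers $\gamma^\top\dot\mu^*(\zeta)$ are then distinct, and they tend to $-\infty$ as $|\gamma|\to\infty$.

If some $U_\gamma$ were non-zero, the non-zero term with the largest exponent would dominate $U(\mu^*(r\zeta))$ as $r\to+\infty$. This contradicts \eqref{eq-zero}. So all the $U_\gamma$ vanish and $U$ is flat, which contradicts Proposition~\ref{prop-rigid}. \qed

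\subsection*{Proof of Corollary~\ref{cor-SIC}}

The penalty in \eqref{eq-SIC} lies between $0$ and $dp\log(n)/2$, so the penalized maximizer is a near-maximizer. Proposition~\ref{prop-examples} and Theorem~\ref{thm-main} apply. The threshold is eventually smaller than $c$, so no coefficient is set to zero. For large $n$, an interval of length less than $c$ that contains $\widehat B_{kj}$ cannot contain $B^*_{kj}$. \qed

\end{document}
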